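# Analyzing Post-Acute Recovery across Many Small Hospitals: A Doubly Robust Semi-Parametric Estimator and a Sharp Hospital-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Summary

Claims-based studies of recovery after hip fracture follow thousands of patients, but each hospital contributes only a few. Shen et al. proposed a weighted profile least squares estimator for such data. Their asymptotic normality theorem requires consistently estimated hospital effects and a correct, fixed-dimensional model for death. We remove the first requirement and substantially weaken the second. The new estimator has a closed form given two convex nuisance fits. It is root-$n$ normal, with a consistent variance estimator, even when hospital sizes stay bounded and the logistic death hazard has an unknown intercept for every hospital and month. For $K$ months of follow-up, $K$ patients per hospital suffice, and with $K-1$ no consistent estimator exists in general. With $K+1$ patients, inference is doubly robust: the death model may be wrong if the residuals follow a linear autoregression. When both models hold and the average hospital size grows, however slowly, the estimator matches an oracle that knows all hospital effects, and its variance is no larger than that of the earlier estimator.

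## 1 Introduction

Monthly days at home after discharge is a measure of recovery that matters to older adults and can be computed from Medicare claims. Relating it to patient characteristics is difficult. Hospitals differ in unrecorded ways, their size is informative, and many patients die during follow-up.

Shen et al. [1] addressed these problems together with an omnibus estimator (Omni), which combines hospital intercepts with inverse probability weighting (IPW). Their Theorem 1 gives root-$n$ normality under four assumptions: (i) hospital effects are additive; (ii) the death model is correct and survival probabilities are positive; (iii) the hospital intercepts are consistently estimated; and (iv) the outcome is conditionally independent of hospital size.

Three challenges remain. First, assumption (iii) needs large hospitals. With $N$ hospitals and $n$ patients, we show that the centered normal limit of Omni can already fail when $N=\sqrt n$. The cohort in [1] has $N=2{,}268$ and $n=16{,}562$, so $N/\sqrt n\approx 18$. Second, an unmeasured hospital feature that affects recovery is likely to affect survival. The death model then needs its own hospital effects, which cannot be estimated from a few patients [2]. Third, the death model may be wrong. Double robustness is left as future work in [1].

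For complete data, confounding by cluster can be removed with conditional estimating equations and their doubly robust versions [3,4]. For dropout, augmented IPW is standard when the nuisance models have fixed dimension [5,6]. The closest work on cluster effects in the missingness mechanism uses conditional logistic weights [7,8] or calibration [9–11], and concerns means or treatment effects at a single occasion. In panel data, Czarnowske and Stammann [12] correct fixed effects estimators for selection on past outcomes when both panel dimensions grow proportionally. Beyhum et al. [13] estimate average effects without estimating the individual effects, with a bias that vanishes as the panel lengthens. Exact elimination of fixed effects is the aim of functional differencing [14], but it can be impossible in logit models with feedback [15,16].

We know of no earlier root-$n$ result for this regression with bounded clusters, dropout driven by past outcomes, and cluster effects in both the outcome and the hazard. We obtain one by observing that the weights need only be correct up to a factor that does not involve the patient's own outcomes. Such weights can be built exactly, using a different group of fellow patients for each month. Theorem 1 gives doubly robust inference with these weights. Theorem 2 shows that no precision is lost in large hospitals when both working models hold. Theorem 3 shows that the hospital size required under the death model cannot be reduced.

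Section 2 presents the existing and proposed methods and the theory. Section 3 treats time-varying hospital effects and discusses limitations. All proofs are in the Supplementary Material, which follows the references.

## 2 Method

### 2.1 Notation

Index hospitals by $i\le N$, patients by $j\le n_i$, and months by $k\le K$. Here $K\ge2$ is fixed and $n=\sum_i n_i\to\infty$. All probabilities are conditional on the hospital-level variables, measured or not, including the sizes $n_i$. Distributions may vary with $i$ and $n$. The positive constants $c,C$ depend on neither and may change from line to line.

Let $Y_{ij}\in\mathbb R^K$ be the outcome under complete follow-up. Let $X_{ij}$ be the fully observed $K\times p$ covariate matrix, with rows $X_{ijk}^\top$. The model, with the immortal-cohort target of [1], is

$$
Y_{ij}=X_{ij}\beta_0+\theta_i\mathbf 1+\epsilon_{ij},\qquad E(\epsilon_{ij}\mid X_{ij})=0. \tag{1}
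$$

The effects $\theta_i$ are unrestricted. In particular, they may depend on $n_i$.

The survival indicators satisfy $1=R_{ij1}\ge\dots\ge R_{ijK}$, and $Y_{ijk}$ is seen when $R_{ijk}=1$. Write $d_{ijk}=R_{ij(k-1)}-R_{ijk}$. The full record $\mathcal F_{ij}$ consists of $X_{ij}$, $Y_{ij}$ and any auxiliary monthly variables under complete follow-up. The history $\mathcal H_{ijk}$ consists of $X_{ij}$ and the records of months $1,\dots,k-1$. Put

$$
\lambda_{ijk}=\Pr(R_{ijk}=1\mid R_{ij(k-1)}=1,\mathcal F_{ij}),\qquad \pi_{ijk}=\prod_{s=2}^k\lambda_{ijs},\qquad \omega_{ijk}=R_{ijk}/\pi_{ijk},
$$

and $W_{ij}=\operatorname{Diag}(\omega_{ij1},\dots,\omega_{ijK})$. We use two working models.

**Model I (death).** For $k\ge2$, $\operatorname{logit}\lambda_{ijk}=a_{ik}+\alpha_0^\top H_{ijk}$. Here $H_{ijk}$ is a known fixed-dimensional function of $\mathcal H_{ijk}$, and all $a_{ik}$ are unknown.

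**Model II (residuals).** For $k\ge2$, $E(\epsilon_{ijk}\mid\mathcal H_{ijk})=\sum_{s<k}\rho_{0,ks}\epsilon_{ijs}$.

Model I contains the logistic death model of [1]. Model II allows each hospital its own hazard function, of any form. Without auxiliary variables, it holds for normal residuals that are independent of the covariates and have a common covariance matrix. Let $L=L(\rho)$ be the unit lower triangular matrix with $L_{ks}=-\rho_{ks}$ for $s<k$.

The within-hospital variation of the covariates over the first $k$ months is

$$
\Sigma_i(k)=\sum_{s\le k}E(X_{ijs}-\mu_{ik})(X_{ijs}-\mu_{ik})^\top,\qquad \mu_{ik}=k^{-1}\sum_{s\le k}EX_{ijs},
$$

with $\Sigma_i(0)=0$. Set $\tilde X_{ij}=X_{ij}-\mathbf 1\mu_{iK}^\top$ and $D=n^{-1}\sum_i n_i\Sigma_i(K)$. Note that $E\tilde X_{ij}^\top\mathbf 1=0$.

### 2.2 Existing method

**Weighted profile least squares (Omni).** The estimator $\hat\beta_O$ recommended in [1] regresses $Y$ on $X$ and hospital indicators with weights $R_{ijk}/\hat\pi_{ijk}$. The hazard is fitted by pooled logistic regression. The fitted hospital intercepts are ratios of correlated random sums, which produces the bias in Proposition 1 below.

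**Conditional logistic weighting.** At a single occasion, one can condition on the number of survivors in the hospital and invert the conditional survival probability [7,8]. This removes the hospital intercept from the weight. However, the mean of the weight given the predictors is the probability that the hospital has a survivor. That probability depends on the patient's own predictors, which here include past outcomes. The weighted residual therefore need not have mean zero.

**Augmented IPW.** One may subtract from an IPW estimating function any term

$$
m_{ij}=\sum_{k=2}^K(\omega_{ijk}-\omega_{ij(k-1)})h_{ijk},\qquad h_{ijk}\text{ a function of }\mathcal H_{ijk}. \tag{2}
$$

A suitable choice gives double robustness and a smaller variance [5,6]. We use this idea, but cannot apply it directly, because the weights involve $a_{ik}$ and the best $h_{ijk}$ involves $\theta_i$.

### 2.3 Proposed method

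Choose $\delta=0$ to rely on Model I, or $\delta=1$ for double robustness. A hospital with $n_i\ge2$ contributes its first $K_i=\min(K,n_i-\delta)$ months to the regression. Set $K_i=0$ if $n_i=1$.

Without looking at the data, divide the patients of hospital $i$ into $F_i=\min(n_i,K+1)$ folds whose sizes differ by at most one. Fold labels are read modulo $F_i$. Each unknown hospital quantity will be handled by its own fold, as in the multiple cross-fitting of [17].

**Weights.** Let $u_{ijs}=\exp(-\alpha^\top H_{ijs})$. For fold $f$ and month $s\ge2$, define

$$
A_{ifs}=1\Big\{\sum_{l\in f}R_{ils}>0\Big\},\qquad B_{ifs}=\sum_{l\in f}\frac{d_{ils}}{u_{ils}+\sum_{l'\in f}R_{il's}u_{il's}}.
$$

For patient $j$ in fold $f$ and $k\le K_i$, the weight is

$$
w_{ijk}=R_{ijk}\prod_{s=2}^k\big(A_{i,f+s-1,s}+u_{ijs}B_{i,f+s-1,s}\big). \tag{3}
$$

It is nonnegative and uses only observed data. When all $u$'s are equal, $uB$ is the classical add-one ratio, deaths/(survivors + 1). When the month-$s$ fold is a single patient $l$, the factor in (3) is $1$ if $l$ survives month $s$, is $u_{ijs}/u_{ils}$ if $l$ dies in that month, and is $0$ if $l$ died earlier.

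**Regression.** Let $\bar Y_{if}$ and $\bar X_{if}$ be the fold averages of the first-month values $Y_{il1}$ and $X_{il1}$. For $j\in f$, put

$$
Y^*_{ijk}=\sum_{s\le k}L_{ks}(Y_{ijs}-\bar Y_{i,f+k}),\qquad X^*_{ijk}=\sum_{s\le k}L_{ks}(X_{ijs}-\bar X_{i,f+k}).
$$

The reference fold $f+k$ differs from $f,\dots,f+k-1$ unless $k=F_i$. That exception requires $\delta=0$ and $k=n_i$, and the reference is then the patient's own first month.

We consider two choices of instrument $G_{ijk}$. The choice $G^{(1)}_{ijk}=X^*_{ijk}$ gives weighted least squares. The choice $G^{(2)}_{ijk}$ is the $k$th column of $(X_{ij}-\mathbf 1\hat\mu_i^\top)^\top L^{-1}$, where $\hat\mu_i=(Kn_i)^{-1}\sum_{j,k}X_{ijk}$. Define

$$
U_i=\sum_j\sum_{k\le K_i}w_{ijk}G_{ijk}(Y^*_{ijk}-X^{*\top}_{ijk}\beta),\qquad \Gamma_i=\sum_j\sum_{k\le K_i}w_{ijk}G_{ijk}X_{ijk}^{*\top}.
$$

**Nuisance parameters.** Let $Z_{ij}$ be a vector of entries of $X_{ij}$ such that $X_{ij}-X_{il}$ is a fixed linear function of $Z_{ij}-Z_{il}$. In the application of [1], it is the vector of baseline covariates. Estimate $\eta=(\alpha,\rho,\xi_2,\dots,\xi_K)$ by minimizing the convex function $\sum_iQ_i(\eta)$, where

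$$
Q_i=\frac1{n_i}\sum_{j\ne l}\sum_{k=2}^K\Big[R_{ijk}d_{ilk}\log\Big(1+\frac{u_{ijk}}{u_{ilk}}\Big)+R_{ijk}R_{ilk}\big\{[L(Y_{ij}-Y_{il})]_k-\xi_k^\top(Z_{ij}-Z_{il})\big\}^2\Big].
$$

The first part is a pairwise conditional logistic likelihood [18]. The second is least squares among survivors of the same hospital and month. With everything evaluated at the minimizer $\hat\eta$, the proposed estimator is

$$
\hat\beta=\Big(\sum_i\Gamma_i\Big)^{-1}\sum_{i,j}\sum_{k\le K_i}w_{ijk}G_{ijk}Y^*_{ijk}. \tag{4}
$$

**Variance.** Let $S_i=\nabla_\eta Q_i$. Let $\hat\Gamma$, $\hat\Lambda$ and $\hat J$ be $n^{-1}\sum_i\Gamma_i$, $n^{-1}\sum_i\partial U_i/\partial\eta^\top$ and $n^{-1}\sum_i\nabla^2_\eta Q_i$. Evaluating all terms at $(\hat\beta,\hat\eta)$, set

$$
\hat\psi_i=U_i-\hat\Lambda\hat J^{-1}S_i,\qquad \hat V=\hat\Gamma^{-1}\Big(n^{-1}\sum_i\hat\psi_i\hat\psi_i^\top\Big)\hat\Gamma^{-\top}.
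$$

This variance estimator needs no clustering of estimated hospital effects.

### 2.4 Asymptotic properties

We use the following conditions.

**(C1)** Patients are independent, and are identically distributed within each hospital. Each $\lambda_{ijk}$ is a function of $\mathcal H_{ijk}$, so data are missing at random given the hospital.

**(C2)** $E\pi_{ijK}^{-1}\le C$. For every $q>0$, $E\{|X_{ij}|^q+|\epsilon_{ij}|^q+\exp(q|H_{ijk}|)\}\le C_q$.

**(C3)** $n^{-1}\sum_in_i\Sigma_i(K_i)\succeq cI$.

**(C4)** The function $n^{-1}\sum_iEQ_i(\eta)$ has a minimizer $\eta^*$ with $|\eta^*|\le C$, at which its Hessian $J$ satisfies $J\succeq cI$.

The moment bounds in (C2) cover bounded and Gaussian variables. Condition (C3) holds if a fixed fraction of patients are in hospitals with $n_i\ge K+\delta$ and $\Sigma_i(K)\succeq cI$. Smaller hospitals can suffice: for baseline covariates and a quadratic time trend, $K$ can be replaced by $3$. Condition (C4) asks that the working fits be well posed, whether or not they are correct.

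We also take $\max_in_i/n\to0$. This excludes no design, since a hospital with more than $2\lceil\sqrt n\rceil$ patients can first be cut into pieces of size between $\lceil\sqrt n\rceil$ and $2\lceil\sqrt n\rceil$, each treated as a hospital.

The method rests on an exact finite-sample identity. Write $X_i$ for all the covariates in hospital $i$.

**Lemma 1.** *Assume (1), (C1) and (C2).*

*(a) Under Model I, at $\alpha=\alpha_0$, for $j\in f$ and $k\le K_i$,*

$$
E(w_{ijk}\mid X_i,\mathcal F_{ij})=\prod_{s=2}^kE(A_{i,f+s-1,s}\mid X_i).
$$

*(b) Under Model I, $EU_i(\beta_0,\alpha_0,\rho)=0$ for every $\rho$. Under Model II with $\delta=1$, $EU_i(\beta_0,\alpha,\rho_0)=0$ for every $\alpha$.*

At $(\beta_0,\eta^*)$, define $\Gamma=n^{-1}\sum_iE\Gamma_i$, $\Lambda=n^{-1}\sum_iE\,\partial U_i/\partial\eta^\top$, and

$$
\psi_i=U_i-\Lambda J^{-1}S_i,\qquad V=\Gamma^{-1}\Big(n^{-1}\sum_iE\psi_i\psi_i^\top\Big)\Gamma^{-\top}.
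$$

**Theorem 1.** *Assume (1) and (C1)–(C4). Suppose that Model I holds, or that Model II holds and $\delta=1$. With $G=G^{(1)}$, we have $\Gamma\succeq cI$, $E\psi_i=0$ for every $i$, and*

$$
\sqrt n(\hat\beta-\beta_0)=\Gamma^{-1}n^{-1/2}\sum_i\psi_i+o_p(1).
$$

*Moreover, $V$ is bounded and $\hat V-V\to0$ in probability. If $V\succeq cI$, then*

$$
\hat V^{-1/2}\sqrt n(\hat\beta-\beta_0)\ \xrightarrow{d}\ \mathcal N(0,I_p).
$$

*The expansion, variance consistency and normal limit also hold for $G=G^{(2)}$ whenever $\Gamma^{-1}$ is bounded. Under Model I, they remain true if one fixes $L=I$ and drops the least squares part of $Q_i$.*

No hospital size has to grow, and no $\theta_i$ or $a_{ik}$ has to be estimable. With $\delta=1$, the same confidence interval is valid under either model.

For comparison, the next result describes Omni when its own death model is correct and every hospital is large.

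**Proposition 1.** *Assume (1), (C1), (C2) and $D\succeq cI$. Let $\operatorname{logit}\lambda_{ijk}=\alpha_0^\top H_{ijk}$, where $H_{ijk}$ may include intercepts, and let the average information for $\alpha_0$ be at least $cI$. If $\min_in_i\to\infty$ and $N=O(\sqrt n)$, then*

$$
\sqrt n(\hat\beta_O-\beta_0)=D^{-1}n^{-1/2}\sum_{i,j}(\tilde X_{ij}^\top W_{ij}\epsilon_{ij}-m_{ij})-D^{-1}n^{-1/2}\sum_ib_i+o_p(1),
$$

*where $m_{ij}$ has the form (2) and $b_i=K^{-1}E(\tilde X_{ij}^\top W_{ij}\mathbf 1\mathbf 1^\top W_{ij}\epsilon_{ij})$.*

As an example, take $K=2$, $X_{ij}=(0,1)^\top$, $\theta_i=0$ and $H_{ij2}=Y_{ij1}$. Let the residuals be standard bivariate normal with correlation $\rho_0$. Then $D=1/2$ and

$$
b_i=\tfrac14E(\epsilon_{ij2}e^{-\alpha_0\epsilon_{ij1}})=-\tfrac14\rho_0\alpha_0e^{\alpha_0^2/2}.
$$

With $N$ hospitals of $N$ patients each, the limit law of $\sqrt n(\hat\beta_O-\beta_0)$ has mean $\tfrac12\rho_0\alpha_0e^{\alpha_0^2/2}$. Thus the centered limit can fail at $N=\sqrt n$, whereas Theorem 1 allows $N=n/K$.

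**Theorem 2.** *Assume (1), (C1)–(C4) and both models. Let $\delta=1$, $G=G^{(2)}$ and $N/n\to0$. Then Theorem 1 applies and, with $L=L(\rho_0)$,*

$$
\sqrt n(\hat\beta-\beta_0)=D^{-1}n^{-1/2}\sum_{i,j}\varphi_{ij}+o_p(1),\qquad \varphi_{ij}=\tilde X_{ij}^\top L^{-1}W_{ij}L\epsilon_{ij}.
$$

*For every square-integrable $m_{ij}$ of the form (2),*

$$
\operatorname{Var}(\tilde X_{ij}^\top W_{ij}\epsilon_{ij}-m_{ij})=\operatorname{Var}(\varphi_{ij})+\operatorname{Var}(\tilde X_{ij}^\top W_{ij}\epsilon_{ij}-m_{ij}-\varphi_{ij}). \tag{5}
$$

The function $\varphi_{ij}$ is the optimal augmentation of $\tilde X_{ij}^\top W_{ij}\epsilon_{ij}$ for an oracle who knows every $\theta_i$ and $a_{ik}$. Identity (5) is the projection argument of [5]. What is new is that (4) reaches this oracle whenever the average hospital size diverges. Where Proposition 1 also applies, (5) shows that its asymptotic variance is no larger than that of Omni.

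Finally, the requirement of $K$ patients under Model I cannot be reduced by any method.

**Theorem 3.** *Fix $K\ge2$ and $\alpha_0\ne0$. Let $X_{ijk}=1\{k=K\}$ and $H_{ijk}=Y_{ij(k-1)}$. There exist $b>0$ and two distributions $P_0,P_b$, each supported on finitely many hospital types, with the following properties.*

*(a) Every type satisfies (1), (C1), (C2) and Model I, with bounded outcomes, $\theta_i=0$ and the given $\alpha_0$. The types of $P_0$ have $\beta_0=0$, and those of $P_b$ have $\beta_0=b$.*

*(b) If hospital types are drawn independently and all $n_i\le K-1$, the observed data have the same law under $P_0$ and $P_b$.*

*Hence no estimator is consistent along all sequences of hospitals of these types when $n_i\le K-1$, even with $\alpha_0$ and $\theta_i$ known. When all $n_i=K$, estimator (4) with $\delta=0$, $L=I$ and $G=G^{(1)}$ is root-$n$ consistent along every such sequence.*

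## 3 Discussion

We have shown that hospital effects on both recovery and survival can be eliminated without being estimated. The same weights handle time-varying effects on the outcome, an extension whose theoretical assessment is left open in [1].

**Corollary 1.** *Replace $\theta_i\mathbf 1$ in (1) by an arbitrary vector $(\theta_{i1},\dots,\theta_{iK})^\top$. For hospitals with $n_i\ge2K$, take $F_i=2K$, $K_i=K$ and*

$$
U_i=\frac1{n_i}\sum_f\sum_{j\in f}\sum_{l\in f+K}\sum_{k=1}^K w_{ijk}w_{ilk}\,\Delta_{ijlk}\big\{[L(Y_{ij}-Y_{il})]_k-\Delta_{ijlk}^\top\beta\big\},
$$

*where $\Delta_{ijlk}^\top$ is row $k$ of $L(X_{ij}-X_{il})$. Set $U_i=0$ for other hospitals and $\Gamma_i=-\partial U_i/\partial\beta^\top$. Assume (C1), (C2), (C4) and $n^{-1}\sum_{i:n_i\ge2K}n_i\sum_k\operatorname{Var}(X_{ijk})\succeq cI$. Under either model, the root of $\sum_iU_i(\beta,\hat\eta)$ satisfies the conclusions of Theorem 1.*

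Several limitations remain. First, we keep the additive hospital effects and the immortal-cohort target of [1]. Second, Theorem 3 lets the residual distribution vary across hospitals, as (1) permits. A common residual distribution might lower the threshold, and we have not shown that double robustness needs $K+1$ patients rather than $K$. Third, we claim no efficiency at bounded hospital sizes, where the estimate depends on the fold assignment and some weights are zero. Last, this article is theoretical and reports no simulation or data analysis.

## Supplementary Material

We drop the index $i$ when working within one hospital. Write $t_s=e^{-a_{is}}$, $e_{jk}=(L\epsilon_j)_k$ and $\ell_k=(L\mathbf 1)_k$. Let $\bar\epsilon_f$ be the average of $\epsilon_{l1}$ over fold $f$. Under Model I, at $\alpha_0$,

$$
\pi_{jk}^{-1}=\prod_{s=2}^k(1+t_su_{js}),\qquad E(d_{js}\mid\mathcal F_j)=t_su_{js}\pi_{js}. \tag{S1}
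$$

The symbol $O_*(r)$ denotes a variable whose $L^q$ norm is at most $C_qr$ for every $q$, uniformly in $i$ and $n$.

### S1 Proof of Lemma 1

(a) Fix a fold $f$ and a month $s$. For $l\in f$, put

$$
\tau_l=u_{ls}+\sum_{l'\in f\setminus\{l\}}R_{l's}u_{l's}.
$$

Then

$$
A_{fs}=\sum_{l\in f}R_{ls}u_{ls}/\tau_l,\qquad B_{fs}=\sum_{l\in f}d_{ls}/\tau_l. \tag{S2}
$$

Given all full records, $\tau_l$ is independent of the survival indicators of patient $l$. By (S1), $d_{ls}-t_sR_{ls}u_{ls}$ has conditional mean zero. Therefore

$$
E(B_{fs}\mid X_i)=t_sE(A_{fs}\mid X_i). \tag{S3}
$$

Since $k\le F_i$, the folds $f,\dots,f+k-1$ are distinct, and so are independent given $X_i$. Hence

$$
E(w_{jk}\mid X_i,\mathcal F_j)=\pi_{jk}\prod_{s=2}^k(1+t_su_{js})E(A_{f+s-1,s}\mid X_i),
$$

and (S1) gives the claim.

(b) At $\beta_0$ the hospital effect cancels, leaving $Y^*_{jk}-X_{jk}^{*\top}\beta_0=e_{jk}-\ell_k\bar\epsilon_{f+k}$. Both instruments are functions of $X_i$. It suffices to prove

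$$
E(w_{jk}e_{jk}\mid X_i)=0,\qquad E(w_{jk}\bar\epsilon_{f+k}\mid X_i)=0. \tag{S4}
$$

Under Model I, part (a) and (1) give $E(w_{jk}\epsilon_{js}\mid X_i)=0$ for every $s$. This proves the first identity for every $\rho$. It also proves the second when $k=F_i$, where $\bar\epsilon_{f+k}=\epsilon_{j1}$.

Under Model II, condition on $\mathcal F_j$ and the data of all other patients. This replaces $R_{jk}$ by $\pi_{jk}$ in (3). For every $\alpha$, the result depends on patient $j$ only through $\mathcal H_{jk}$. Since $E(e_{jk}\mid\mathcal H_{jk})=0$ at $\rho_0$, the first identity follows.

If $k<F_i$, as is always the case when $\delta=1$, fold $f+k$ is independent of $w_{jk}$ given $X_i$. The second identity then follows from (1). ∎

### S2 Moment bounds uniform in hospital size

Let $T$ be a smooth random function of the parameters, computed from hospital $i$. Let $T^{(l)}$ be its value after patient $l$ is replaced by an independent copy. Call a family of such functions *stable* if, for every compact parameter set, every partial derivative $\partial$ of order at least zero, and every $q\ge2$,

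$$
\big\|\sup|\partial T|\big\|_q\le C,\qquad \max_l\big\|\sup|\partial T-\partial T^{(l)}|\big\|_q\le C/n_i,
$$

uniformly over the family. Call it *bounded* if it satisfies the first inequality.

**Lemma S1.**

*(a) Sums, products and derivatives of stable functions are stable. If $T$ is stable and $\|\sup|1/T|\|_q\le C$ for every compact set and every $q$, then $1/T$ is stable.*

*(b) Let $g_j$ and $g_{jl}$ be bounded families that depend only on the indicated patients, and let $T_j$ be a stable family. Then $n_i^{-1}\sum_jg_jT_j$ and $n_i^{-2}\sum_{j\ne l}g_{jl}$ are stable.*

*(c) If $T_i$ is stable, then $T_i-ET_i=O_*(n_i^{-1/2})$ at any nonrandom bounded parameter value $\vartheta^*$. Uniformly for $\vartheta$ in a compact set,*

$$
n^{-1}\sum_in_iT_i(\vartheta)=n^{-1}\sum_in_iET_i(\vartheta^*)+O_p(n^{-1/2}+|\vartheta-\vartheta^*|). \tag{S5}
$$

*(d) Under (1), (C1) and (C2), the functions $A_{ifs}$, $B_{ifs}$, $U_i/n_i$, $\Gamma_i/n_i$ and $Q_i/n_i$ are stable.*

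*Proof.* Part (a) follows from the Leibniz rule, Hölder's inequality and the identity $1/T-1/T^{(l)}=(T^{(l)}-T)/(TT^{(l)})$.

For (b), replacing one patient changes one term of the first sum by $O_*(1)$ and each other term by $O_*(1/n_i)$. It changes at most $2n_i$ terms of the second sum, each by $O_*(1)$. The same holds for suprema of derivatives.

For (c), write $T-ET=\sum_lM_l$ with martingale differences $M_l=E(T-T^{(l)}\mid\text{patients }1,\dots,l)$. Burkholder's inequality [19, Theorem 2.10] states that $\|\sum_l M_l\|_q\le C_q\|(\sum_l M_l^2)^{1/2}\|_q$. For $q\ge2$, Minkowski's inequality bounds the right side by $C_q(\sum_l\|M_l\|_q^2)^{1/2}\le Cn_i^{-1/2}$. The left side of (S5) therefore has variance $O(1/n)$ at $\vartheta^*$. The mean value theorem gives the rest.

For (d), fix $s$, a ball $|\alpha|\le r$ and a fold. Its size $m$ is at least $n_i/(2F_i)$. By (b), $\tau_l/n_i$ is stable, and we must bound its reciprocal.

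Let $\underline u_l=e^{-r|H_{ls}|}$. Jensen's inequality and (C2) give $\Pr(R_{ls}=1)\ge1/C$. By Markov's inequality, there are $c_1,c_2>0$ with $\Pr(R_{ls}\underline u_l\ge c_1)\ge c_2$. Let $\nu$ count the members of the fold, other than $l$, for whom this event occurs. Then

$$
\inf_{|\alpha|\le r}\tau_l\ge\min(\underline u_l,c_1)(1+\nu).
$$

Hoeffding's inequality gives $\Pr\{\nu<c_2(m-1)/2\}\le e^{-c_2^2(m-1)/2}$, so $m/(1+\nu)=O_*(1)$. Also $1/\underline u_l=O_*(1)$. Thus $n_i/\tau_l$ is stable by (a), and $A$ and $B$ are stable by (S2) and (b).

Expanding the product in (3) writes each entry of $U_i/n_i$ and $\Gamma_i/n_i$ as a bounded number of sums $n_i^{-1}\sum_jg_jT_j$. Here $T_j$ is a product of $A$'s, $B$'s and sample averages of $X$ and $\epsilon$, and $\theta_i$ has cancelled. Finally, $Q_i/n_i$ is a pair average of the kind in (b). ∎

### S3 Proofs of Theorem 1 and Corollary 1

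**Step 1: expansion of $\hat\eta$.** The gradient $n^{-1}\sum_iS_i(\eta^*)$ has mean zero, so it is $O_p(n^{-1/2})$ by Lemma S1. By (S5), the sample Hessian is $J+o_p(1)$ uniformly on $|\eta-\eta^*|\le n^{-1/4}$. On the boundary of that ball, $n^{-1}\sum_iQ_i$ exceeds its value at $\eta^*$ by at least $cn^{-1/2}-O_p(n^{-3/4})$. By convexity, with probability tending to one there is a unique minimizer, and it lies inside the ball. Expanding its first-order condition gives

$$
\sqrt n(\hat\eta-\eta^*)=-J^{-1}n^{-1/2}\sum_iS_i(\eta^*)+o_p(1)=O_p(1). \tag{S6}
$$

**Step 2: each $\psi_i$ has mean zero.** The criterion separates into an $\alpha$ part and a $(\rho,\xi)$ part, so $J$ is block diagonal. Convexity and (C4) make $\eta^*$ the unique population minimizer.

Suppose Model I holds. The $\alpha$-gradient of the $(j,l,k)$ term of $Q_i$ is $-R_{jk}d_{lk}(H_{jk}-H_{lk})u_{jk}/(u_{jk}+u_{lk})$. By (S1), its mean at $\alpha_0$ given the full records is

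$$
-t_k\pi_{jk}\pi_{lk}\frac{u_{jk}u_{lk}}{u_{jk}+u_{lk}}(H_{jk}-H_{lk}).
$$

This is antisymmetric in $(j,l)$ and sums to zero. Hence $\alpha^*=\alpha_0$, and the $\alpha$ block of $ES_i(\eta^*)$ vanishes for each $i$. Lemma 1(b) gives $EU_i=0$. Differentiating that identity in $\rho$ shows that the $(\rho,\xi)$ block of $\Lambda$ vanishes; Lemma S1 justifies differentiation under the expectation. Thus $E\psi_i=0$.

Suppose Model II holds. Choose $\xi_{0k}$ so that $\xi_{0k}^\top(Z_j-Z_l)=[L(\rho_0)(X_j-X_l)\beta_0]_k$. At $(\rho_0,\xi_0)$, the least squares residual is $e_{jk}-e_{lk}$. The regressors and $\pi_{jk}\pi_{lk}$ are functions of $(\mathcal H_{jk},\mathcal H_{lk})$, given which this residual has mean zero. Hence $(\rho^*,\xi^*)=(\rho_0,\xi_0)$, and that block of $ES_i(\eta^*)$ vanishes for each $i$. Lemma 1(b) shows that $EU_i$ and the $\alpha$ block of $\Lambda$ vanish. Again $E\psi_i=0$.

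In both cases $\psi_i/n_i$ is stable, so

$$
\psi_i=O_*(\sqrt{n_i}). \tag{S7}
$$

**Step 3: $\Gamma\succeq cI$ for $G^{(1)}$.** Fix a unit vector $v$ and a patient $j\in f$, and put $\chi_k=v^\top X^*_{jk}$. Choose one patient $l_s$ from each fold $f+s-1$, $2\le s\le k$. Then $w_{jk}\ge R_{jK}\prod_sR_{l_sK}$. Given the full records, the right side has mean $\Pi=\pi_{jK}\prod_s\pi_{l_sK}$, and $E\Pi^{-1}\le C$ by independence and (C2). The Hölder and Cauchy–Schwarz inequalities give

$$
(E\chi_k^2)^3\le(E|\chi_k|)^2E\chi_k^4\le E(\Pi\chi_k^2)\,E\Pi^{-1}\,E\chi_k^4\le C\,E(w_{jk}\chi_k^2). \tag{S8}
$$

The vector $\{E(\chi_k\mid X_j)\}_{k\le K_i}$ equals $\tilde L\{v^\top(X_{jk}-EX_{j1})\}_{k\le K_i}$. Here $\tilde L$ is the leading $K_i\times K_i$ block of $L$, except that $L_{k1}$ becomes $L_{k1}-\ell_k$ if $k=F_i$. Since $F_i\ge2$, this matrix is unit lower triangular. Its entries are bounded, so its inverse is bounded. By Jensen's inequality, and because the mean minimizes squared deviations,

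$$
\sum_{k\le K_i}E\chi_k^2\ge c\sum_{k\le K_i}E\{v^\top(X_{jk}-EX_{j1})\}^2\ge c\,v^\top\Sigma_i(K_i)v.
$$

Convexity of the cube and (C3) now give

$$
v^\top\Gamma v\ge c\sum_i\frac{n_i}n\{v^\top\Sigma_i(K_i)v\}^3\ge c\Big\{\sum_i\frac{n_i}nv^\top\Sigma_i(K_i)v\Big\}^3\ge c.
$$

**Step 4: the limit law.** By (S5) and (S6), $\hat\Gamma=\Gamma+O_p(n^{-1/2})$ and

$$
n^{-1/2}\sum_iU_i(\beta_0,\hat\eta)=n^{-1/2}\sum_iU_i(\beta_0,\eta^*)+\Lambda\sqrt n(\hat\eta-\eta^*)+o_p(1)=n^{-1/2}\sum_i\psi_i+o_p(1).
$$

The left side equals $\hat\Gamma\sqrt n(\hat\beta-\beta_0)$, which proves the expansion. By (S7), $V$ is bounded and

$$
n^{-2}\sum_iE|\psi_i|^4\le Cn^{-2}\sum_in_i^2\le C\max_in_i/n\to0. \tag{S9}
$$

When $V\succeq cI$, Lyapunov's theorem gives $V^{-1/2}\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I_p)$.

**Step 5: the variance estimator.** By (S9) and Chebyshev's inequality, $n^{-1}\sum_i(\psi_i\psi_i^\top-E\psi_i\psi_i^\top)=o_p(1)$. Each of $\hat\beta,\hat\eta,\hat\Lambda,\hat J$ is within $O_p(n^{-1/2})$ of its target. Stability therefore gives $|\hat\psi_i-\psi_i|\le n_iC_i\,O_p(n^{-1/2})$, where $EC_i^2\le C$ and the last factor is common to all $i$. Hence

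$$
n^{-1}\sum_i|\hat\psi_i-\psi_i|^2=O_p\Big(n^{-2}\sum_in_i^2\Big)=o_p(1).
$$

The Cauchy–Schwarz inequality yields $\hat V-V=o_p(1)$.

Only Step 3 used the choice $G^{(1)}$. If $L=I$ is fixed under Model I, the same proof applies with $\eta=\alpha$. ∎

**Proof of Corollary 1.** The criterion $Q_i$ compares patients in the same month, so the $\theta_{ik}$ cancel from it. They also cancel from $U_i$, whose residual at $\beta_0$ is $e_{jk}-e_{lk}$.

The pairs $(w_{jk},e_{jk})$ and $(w_{lk},e_{lk})$ use disjoint folds, so they are independent given $X_i$. The first identity in (S4) then gives Lemma 1(b) for the new $U_i$. Expanding the differences writes $U_i/n_i$ as a bounded number of products of stable averages, so it is stable.

For Step 3, apply (S8) with weight $w_{jk}w_{lk}$ and $\chi_k=v^\top\Delta_{ijlk}$. We have $\sum_kE\chi_k^2\ge c\sum_k\operatorname{Var}(v^\top X_{jk})$, and each contributing hospital has at least $cn_i^2$ pairs. Thus $\Gamma\succeq cI$. The other steps are unchanged. ∎

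### S4 Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** As functions of $\alpha$, let $\bar c_i,\bar x_i,\bar e_i,\bar\omega_i,\bar M_i$ be the averages over the patients of hospital $i$ of

$$
\tilde X^\top W\epsilon,\qquad \tilde X^\top W\mathbf 1,\qquad \mathbf 1^\top W\epsilon,\qquad \mathbf 1^\top W\mathbf 1,\qquad \tilde X^\top W\tilde X,
$$

respectively. Profiling out the intercepts gives

$$
\hat\beta_O-\beta_0=\Big\{\sum_in_i\Big(\bar M_i-\frac{\bar x_i\bar x_i^\top}{\bar\omega_i}\Big)\Big\}^{-1}\sum_in_i\Big(\bar c_i-\frac{\bar x_i\bar e_i}{\bar\omega_i}\Big),
$$

evaluated at the logistic estimate $\tilde\alpha$. Since $\bar\omega_i\ge1$, both expressions in round brackets are stable.

The argument of Step 1 expands $\sqrt n(\tilde\alpha-\alpha_0)$ as a bounded matrix times the normalized sum of logistic scores, plus $o_p(1)$. Each score has the form (2), because

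$$
(R_k-\lambda_kR_{k-1})H_k=(\omega_k-\omega_{k-1})\pi_kH_k.
$$

A Taylor expansion in $\alpha$, with (S5), therefore contributes the terms $m_{ij}$.

At $\alpha_0$, the variables $\bar x_i$, $\bar e_i$ and $\bar\omega_i-K$ have mean zero and are $O_*(n_i^{-1/2})$. The matrix in braces is thus $n\{D+o_p(1)\}$. Also,

$$
n_i\bar x_i\bar e_i/\bar\omega_i=n_i\bar x_i\bar e_i/K+O_*(n_i^{-1/2}),
$$

and the first term on the right has mean $b_i$ and bounded variance. The sum of these terms, divided by $\sqrt n$, is

$$
n^{-1/2}\sum_ib_i+O_p\big(\sqrt{N/n}\big)+O_p\big\{N/(n\min_in_i)^{1/2}\big\}.
$$

Both remainders tend to zero. ∎

**Proof of Theorem 2.** Under both models, Step 2 gives $\alpha^*=\alpha_0$, $\rho^*=\rho_0$ and $\Lambda=0$. Hence $\psi_i=U_i$. We claim that

$$
U_i=\sum_j\varphi_{ij}+O_*(1),\qquad \Gamma_i=n_i\Sigma_i(K)+O_*(\sqrt{n_i}). \tag{S10}
$$

By (S1) and (C2), $t_sEu_{js}\le C$ and $Eu_{js}\ge1/Eu_{js}^{-1}\ge c$. Thus $t_s\le C$ and $\omega_{jk}=O_*(1)$. The claim is then immediate for $n_i\le K$, so let $n_i\ge K+1$. In that case $K_i=K$ and $F_i=K+1$.

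The probability that $A_{fs}=0$ is at most $e^{-cn_i}$. Stability and (S3) give $A_{fs}=1+O_*(n_i^{-1/2})$ and $B_{fs}=t_s+O_*(n_i^{-1/2})$. For $j\in f$, expanding (3) gives

$$
w_{jk}=\sum_{\mathcal S\subseteq\{2,\dots,k\}}P_{fk\mathcal S}\,R_{jk}\prod_{s\in\mathcal S}u_{js},\qquad P_{fk\mathcal S}=\prod_{s\in\mathcal S}t_s+O_*(n_i^{-1/2}),
$$

where $P_{fk\mathcal S}$ does not depend on $j$. Let $g_{jk}$ be column $k$ of $\tilde X_j^\top L^{-1}$. Then $G_{jk}-g_{jk}=O_*(n_i^{-1/2})$, and this difference does not depend on $j$ either.

Consider first the part of $U_i$ containing $e_{jk}$. By Model II, the variables $R_{jk}e_{jk}\prod_{s\in\mathcal S}u_{js}$ have mean zero, and so do their products with $g_{jk}$. Their sums over a fold are $O_*(\sqrt{n_i})$. Replacing $P_{fk\mathcal S}$ by $\prod_{s\in\mathcal S}t_s$ and $G$ by $g$ therefore costs $O_*(1)$, and

$$
\sum_{j,k}w_{jk}G_{jk}e_{jk}=\sum_{j,k}\omega_{jk}g_{jk}e_{jk}+O_*(1)=\sum_j\varphi_{ij}+O_*(1).
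$$

For the remaining part, the same replacements give $\sum_{j\in f}w_{jk}G_{jk}=(n_i/F_i)Eg_{1k}+O_*(\sqrt{n_i})$. Since $\bar\epsilon_f=O_*(n_i^{-1/2})$, and $\sum_f\bar\epsilon_{f+k}$ does not depend on $k$,

$$
\sum_{f,k}\ell_k\bar\epsilon_{f+k}\sum_{j\in f}w_{jk}G_{jk}=\frac{n_i}{F_i}\Big(\sum_k\ell_kEg_{1k}\Big)\sum_f\bar\epsilon_f+O_*(1).
$$

The leading term vanishes because $\sum_k\ell_kEg_{1k}=E\tilde X^\top L^{-1}L\mathbf 1=0$. This proves the first part of (S10).

For $\Gamma_i$, make the same replacements and also replace $\bar X_f$ by its mean $\mu_{i1}$. This gives

$$
\Gamma_i=n_iE\{\tilde X^\top(X-\mathbf 1\mu_{i1}^\top)\}+O_*(\sqrt{n_i}),
$$

which is the second part, since $E\tilde X^\top\mathbf 1=0$.

It follows that $\Gamma=D+O(\sqrt{N/n})$. As $\Sigma_i(K)\succeq\Sigma_i(K_i)$, (C3) gives $D\succeq cI$, so Theorem 1 applies. The differences $U_i-\sum_j\varphi_{ij}$ are independent, have mean exactly zero, and have bounded variance. Their sum is $O_p(\sqrt N)=o_p(\sqrt n)$, which proves the expansion.

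For (5), drop the patient index and write

$$
\tilde X^\top W\epsilon-\varphi=\sum_{r<k}\tilde X_k(L^{-1})_{kr}e_r\sum_{s=r+1}^k(\omega_s-\omega_{s-1}).
$$

This has the form (2). It remains to show that $\varphi=\sum_r\omega_rg_re_r$ is orthogonal to every term of that form.

We have $E(\omega_r\omega_s\mid\mathcal F)=1/\pi_{\min(r,s)}$. Thus $E\{\omega_r(\omega_s-\omega_{s-1})\mid\mathcal F\}$ is zero for $r<s$. For $r\ge s$ it equals $\pi_s^{-1}-\pi_{s-1}^{-1}$, which, like $h_s$ and $g_r$, is a function of $\mathcal H_r$. Since $E(e_r\mid\mathcal H_r)=0$, every cross moment vanishes. ∎

### S5 Proof of Theorem 3

We first need an algebraic fact. Its proof adapts the straightening argument given in [20] for elementary symmetric polynomials; the resulting basis is also studied in [21]. Let $h_a^r$ be the sum of all monomials of degree $a$ in $x_1,\dots,x_r$, with $h_0^r=1$ and $h_a^0=0$ for $a\ge1$. Call $r$ its level.

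**Lemma S2.** *A nonzero linear combination of products of at most $m-1$ polynomials $h_a^r$, with $r\le m$, is not divisible by $x_1\cdots x_m$.*

*Proof.* The recursion $h_a^r-h_a^{r-1}=x_rh_{a-1}^r$ implies, for $a,b,r\ge1$,

$$
h_a^rh_b^r=h_{a-1}^rh_{b+1}^r+h_a^{r-1}h_b^r-h_{a-1}^rh_{b+1}^{r-1}.
$$

Applying this $a$ times writes $h_a^rh_b^r$ as $h_{a+b}^r$ plus a linear combination of products of one factor of level $r$ and one of level $r-1$. Inside a larger product, this substitution never increases the number of nonconstant factors, and it strictly lowers the sum of their levels.

After finitely many substitutions, we have a linear combination of products $\prod_{r=1}^mh^r_{a_r}$ with at most $m-1$ nonzero $a_r$. In lexicographic order with $x_m>\dots>x_1$, these products have distinct leading monomials $\prod_rx_r^{a_r}$. The leading monomial of a nonzero combination is one of them, so it omits a variable. ∎

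**Step 1: hospital types.** Fix a set $\mathcal Y$ of $K$ distinct real numbers with sum zero. The values $u_y=e^{-\alpha_0y}$, $y\in\mathcal Y$, are distinct. A type is a pair $(t,\gamma)$ with $t=(t_2,\dots,t_K)\in(1,2)^{K-1}$ and $\gamma\in(-1,1)^{\mathcal Y}$.

In a hospital of this type, each patient draws $y$ uniformly from $\mathcal Y$ and has $Y_1=\dots=Y_{K-1}=y$. The last outcome $Y_K\in\{-1,1\}$ has conditional mean $\gamma_y$. Survival follows $\lambda_s=(1+t_su_y)^{-1}$. The type satisfies (1), (C1), (C2) and Model I, with $\theta_i=0$ and $\beta_0=\bar\gamma:=K^{-1}\sum_y\gamma_y$.

Let $\Psi(t,\gamma)$ be the finite probability vector of the observed data of $K-1$ patients.

**Step 2: a linear functional that annihilates all $\Psi(t,\gamma)$ with $\bar\gamma=0$ annihilates every $\Psi(t,\gamma)$.** Let $\Phi$ be the value of such a functional at $\Psi(t,\gamma)$. Put $\pi_k(y)=\prod_{s=2}^k(1+t_su_y)^{-1}$ and $z_y=\gamma_y\pi_K(y)$. The cell probabilities for one patient are

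$$
\{\pi_k(y)-\pi_{k+1}(y)\}/K\quad(k<K),\qquad \{\pi_K(y)\pm z_y\}/(2K).
$$

So $\Phi$ is a polynomial in $z$. The coefficient of each nonconstant monomial lies in the linear span $\mathcal W$ of products of at most $K-2$ functions $\pi_k(y)$.

Change variables to $\zeta_r=\sum_yu_y^rz_y$ for $0\le r\le K-1$. This Vandermonde transformation is invertible and free of $t$. Hence the coefficients of nonconstant monomials in $\zeta$ also lie in $\mathcal W$.

Write $\prod_{s=2}^K(1+t_su)=\sum_r\kappa_r(t)u^r$, so that $\kappa_0=1$ and $\kappa_{K-1}=t_2\cdots t_K$. Then

$$
K\bar\gamma=\sum_y z_y/\pi_K(y)=\zeta_0+\sum_{r=1}^{K-1}\kappa_r(t)\zeta_r=:\mathcal L.
$$

Let $\mathcal R$ be the real algebra of rational functions generated by the $t_s$ and the $(1+t_su_y)^{-1}$. Since $\mathcal L$ is monic in $\zeta_0$, division in $\mathcal R[\zeta]$ gives $\Phi=\mathcal L\Phi_1+\Phi_2$, with $\Phi_2$ free of $\zeta_0$. For each $t\in(1,2)^{K-1}$, $\Phi$ vanishes on a nonempty relatively open subset of the hyperplane $\mathcal L=0$. Therefore $\Phi_2=0$.

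Suppose that $\Phi_1\ne0$. Order the monomials in $\zeta$ lexicographically, with $\zeta_{K-1}$ largest. The leading monomial of $\Phi$ is nonconstant. Its coefficient is $t_2\cdots t_K\,g(t)$, where $g\in\mathcal R$ is the nonzero leading coefficient of $\Phi_1$. This coefficient belongs to $\mathcal W$.

Every element of $\mathcal R$ has a power series at $t=0$, and

$$
\pi_k(y)=\sum_{a\ge0}(-u_y)^ah_a^{k-1}\qquad\text{with }x_r=t_{r+1}.
$$

Each homogeneous component of $t_2\cdots t_K\,g(t)$ is thus a linear combination of products of at most $K-2$ polynomials $h_a^r$. It is also divisible by $x_1\cdots x_{K-1}$. Lemma S2 forces every component to vanish, contradicting $g\ne0$. Hence $\Phi=0$.

**Step 3: two equivalent mixtures.** We pass from the absence of moment conditions to nonidentification by a convexity argument of the kind used in [15,22].

By Step 2, the vectors $\Psi(t,\gamma)$ with $\bar\gamma=0$ span the same space as all the $\Psi(t,\gamma)$. Choose a basis $\Psi(t^v,\gamma^v)$, $v=1,\dots,M$, among them. For small $b$,

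$$
\frac1M\sum_v\Psi(t^v,\gamma^v+b\mathbf 1)=\sum_v\nu_v(b)\Psi(t^v,\gamma^v),
$$

where each $\nu_v$ is continuous and $\nu_v(0)=1/M$. Summing the coordinates gives $\sum_v\nu_v(b)=1$. Fix $b>0$ small enough that every $\nu_v(b)$ is positive.

Let $P_b$ be the mixture on the left and $P_0$ the mixture on the right. They satisfy (a). They give the same law for $K-1$ patients, and hence for fewer, which proves (b).

An estimator consistent along every sequence of these types with a common $\beta_0$ would, by dominated convergence, converge in probability to $0$ under $P_0$ and to $b$ under $P_b$. This contradicts (b).

Finally, let $n_i=K$ and $\delta=0$. Then $\Sigma_i(K_i)=(K-1)/K$, so (C3) holds. The logistic part of $EQ_i$ is minimized at $\alpha_0$, by Step 2 of Section S3. Its second derivative there is positive for each of the finitely many types, so (C4) holds with $L=I$. Theorem 1 gives $\hat\beta-\beta_0=O_p(n^{-1/2})$. ∎
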